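\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[square,numbers,compress]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Terminal Lyapunov Exponents of Flow Matching via Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Optimal Transport Conditional Flow Matching (OT-CFM) with a target distribution supported on a low-dimensional manifold. Fukumizu, Huang, Bao, Xu, and Chandramoorthy computed the Jacobian of this flow and showed that its terminal Lyapunov exponents are $0$ along the manifold and $-1$ normal to it. We give a short, self-contained proof of their theorem under the same assumptions. Every trajectory is a straight segment, so the difference of two trajectories is affine in time. Monotonicity of the subdifferential and one first-order expansion then determine this difference from its initial value. The proof uses no implicit function theorem, no differentiability of the vector field, and no variational equation, and it quotes no result on partly smooth functions.
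\end{abstract}

\section{Introduction}
\label{sec:intro}

Flow matching \citep{Lipman} generates data by integrating an ODE that carries a source distribution $P_0$ to a target distribution $P_1$. Its vector field is fitted to the velocities of the paths
\[
 x_t=(1-t)x_0+tx_1\qquad(t\in[0,1]),
\]
and in OT-CFM \citep{Tong,Pooladian} the endpoints are paired by optimal transport (OT). Under the \emph{manifold hypothesis}, $P_1$ is supported on a manifold $\M\subset\R^d$ of lower dimension. A basic question is whether a perturbed trajectory still ends on $\M$, and how its endpoint moves. Questions of this kind have been studied for diffusion models \citep{Pidstrigach,Chandramoorthy}.

For OT-CFM with the population coupling, an answer is given by the main theorem of Fukumizu et al.\ \citep[Theorem~3.2]{FHBXC}. It provides an exact formula for the Jacobian of the flow. In the time $\tau=-\log(1-t)$, normal perturbations decay with exponent $-1$, and tangential ones have nonzero limits. Their proof has four steps. First, the identification theorem of Hare and Lewis \citep[Theorem~5.3]{HareLewis} shows that the proximal operator defining the vector field locally takes values in $\M$. Second, the implicit function theorem gives the derivative of this operator. Third, both steps are repeated with the proximal parameter as a variable, which gives joint smoothness in space and time. Fourth, the variational equation is derived and solved.

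This paper takes a shorter route: we solve the ODE before linearizing it. The argument has three parts.
\begin{itemize}[topsep=3pt,itemsep=3pt,parsep=0pt,leftmargin=12pt]
\item Each trajectory lies on a segment from a subgradient $p\in\partial\phi(y)$ to the point $y$, where $\phi$ is the OT potential. Both endpoints are Lipschitz functions of the initial state (Sec.~\ref{sec:flow}).
\item Near the reference pair, the displacements of these endpoints satisfy two linear relations up to a negligible error (Lemma~\ref{lem:split}). The identification property needed here is proved in a few lines, by an argument found in Wu, Lee, and Xie \citep{WLX}.
\item Substituting the two relations into the segment gives the Jacobian at all times at once (Theorem~\ref{thm:main}).
\end{itemize}
Our contribution is this route, in which one substitution replaces the last three steps of the earlier proof. The individual ingredients are known, and Sec.~\ref{sec:related} gives their sources. The paper \citep{FHBXC} also supports its use of the population coupling with a convergence rate for minibatch training. That result is independent of the Lyapunov theorem and is not treated here.

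\section{Formulation of the OT-CFM Flow via Subgradients}
\label{sec:formulation}

\subsection{OT-CFM and its proximal vector field}

We work in the setting of \citep{FHBXC}. Let $P_0$ and $P_1$ be distributions on $\R^d$ with finite second moments, with $P_0$ absolutely continuous. For the quadratic cost, there is a proper, lower semicontinuous, convex function $\phi:\R^d\to\R\cup\{+\infty\}$ such that $x_0\in\partial\phi(x_1)$ for every \emph{OT pair}, that is, every pair in the support of the optimal plan \citep{Villani}. We fix such an \emph{extended Brenier potential} $\phi$. For $0<t<1$, define
\[
 Q_t(x)\coloneqq\prox_{\lambda_t\phi}(x/t),\qquad \lambda_t\coloneqq\frac{1-t}{t},
\]
where $\prox_{\lambda\phi}(q)$ is the unique minimizer of $\phi+\frac1{2\lambda}\|\cdot-q\|^2$. The population OT-CFM vector field is $(Q_t(x)-x)/(1-t)$, defined for all $x\in\R^d$. With $t=t(\tau)\coloneqq1-e^{-\tau}$, its ODE becomes
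\begin{equation}\label{eq:ode}
 x'(\tau)=Q_{t(\tau)}(x(\tau))-x(\tau).
\end{equation}
Throughout, $\tau\ge\tau_0>0$, $t=t(\tau)$, and $t_0=t(\tau_0)$. The flow of \eqref{eq:ode} from $\tau_0$ to $\tau$ is denoted by $\Phi_{\tau,\tau_0}$.

We need two elementary facts of convex analysis \citep{RockafellarWets}. The first is the optimality condition: $y=\prox_{\lambda\phi}(q)$ if and only if $(q-y)/\lambda\in\partial\phi(y)$. In our notation,
\begin{equation}\label{eq:minty}
 y=Q_t(x)\quad\Longleftrightarrow\quad x=(1-t)p+ty\ \text{ for some }p\in\partial\phi(y).
\end{equation}
The second is \emph{monotonicity}: if $p\in\partial\phi(y)$ and $\tilde p\in\partial\phi(\tilde y)$, adding the two subgradient inequalities gives $\ip{p-\tilde p}{y-\tilde y}\ge0$. Expanding the square, we obtain
\begin{equation}\label{eq:mono}
 (1-t)^2\|p-\tilde p\|^2+t^2\|y-\tilde y\|^2
 \le\bigl\|(1-t)(p-\tilde p)+t(y-\tilde y)\bigr\|^2 .
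\end{equation}

\subsection{Closed form of the flow}
\label{sec:flow}

By \eqref{eq:minty}, every $x\in\R^d$ can be written as $x=(1-t_0)p+t_0y$ with $p\in\partial\phi(y)$. The next lemma therefore describes all trajectories, including those that carry no mass of the OT plan.

\begin{lemma}\label{lem:flow}
If $p\in\partial\phi(y)$, then
\begin{equation}\label{eq:flow}
 \Phi_{\tau,\tau_0}\bigl((1-t_0)p+t_0y\bigr)=(1-t)p+ty .
\end{equation}
\end{lemma}

\begin{proof}
Let $c(\tau)$ be the right-hand side. Since $dt/d\tau=1-t$, we have $c'(\tau)=(1-t)(y-p)=y-c(\tau)$, and $y=Q_t(c(\tau))$ by \eqref{eq:minty}. Thus $c$ solves \eqref{eq:ode}. By \eqref{eq:minty} and \eqref{eq:mono}, $Q_t$ is Lipschitz with constant $1/t\le1/t_0$, so the solution is unique.
\end{proof}

\section{Derivation of Terminal Lyapunov Exponents}
\label{sec:lyap}

\subsection{Lyapunov exponents and assumptions}

Fix an OT pair $(x_1,x_0)$ and its trajectory $x(\tau)=(1-t)x_0+tx_1$. The \emph{Lyapunov exponent} of a vector $v\ne0$ is
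\[
 \lambda_{\tau_0}(v)\coloneqq\lim_{\tau\to\infty}\frac{1}{\tau-\tau_0}
 \log\bigl\|D_x\Phi_{\tau,\tau_0}(x(\tau_0))\,v\bigr\| .
\]
The existence of the derivative and of the limit is part of what we prove.

Put $f\coloneqq\phi-\ip{x_0}{\cdot}$. Then $\partial f=\partial\phi-x_0$, and $x_1$ minimizes $f$. The assumptions are those of \citep{FHBXC}.
\begin{itemize}[topsep=3pt,itemsep=2pt,parsep=0pt,leftmargin=36pt]
\item[\textbf{(M)}] The support of $P_1$ is a $C^2$ submanifold $\M\subset\R^d$ of dimension $m<d$. We write $T$ and $N$ for its tangent and normal spaces at $x_1$.
\item[\textbf{(PS)}] Relative to $\M$, the function $f$ is $C^2$-partly smooth at $x_1$. For a convex function this amounts to three conditions:
 \begin{enumerate}[label=(\roman*),topsep=1pt,itemsep=0pt]
 \item $f|_\M$ is $C^2$ near $x_1$;
 \item the affine hull of $\partial f(x_1)$ is a translate of $N$;
 \item the restriction of $\partial f$ to $\M$ is nonempty near $x_1$ and continuous at $x_1$.
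 \end{enumerate}
\item[\textbf{(ND)}] $0$ lies in the relative interior of $\partial f(x_1)$.
\end{itemize}
Of (iii) we use only inner semicontinuity: if $y^k\to x_1$ in $\M$, then each $s\in\partial f(x_1)$ is a limit of subgradients $s^k\in\partial f(y^k)$.

For $v\in\R^d$, write $v=v_T+v_N$ with $v_T\in T$ and $v_N\in N$. Near $x_1$, the manifold is a graph over $T$, parametrized by
\[
 \chi(a)\coloneqq x_1+a+\psi(a)\qquad(a\in T\text{ near }0),
\]
where $\psi$ is an $N$-valued $C^2$ map with $\psi(0)=0$ and $D\psi(0)=0$. The $C^2$ function $g\coloneqq f\circ\chi$ has a minimum at $0$, so
\[
 \nabla g(0)=0,\qquad H\coloneqq\nabla^2g(0)\succeq0 .
\]
The Hessian at a critical point is independent of the chart, and $D\chi(0)$ is the identity $I_T$ on $T$. Hence $H$ is the Riemannian Hessian $\operatorname{Hess}_\M(f|_\M)(x_1)$ used in \citep{FHBXC}. We set
\[
 B_t\coloneqq tI_T+(1-t)H ,
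\]
which is invertible for $0<t\le1$.

\subsection{Tangent--normal splitting of nearby subgradients}

The following lemma describes the pairs $(x_1+z,\,x_0+w)$ on the graph of $\partial\phi$ near $(x_1,x_0)$. The first paragraph of its proof is the convex case of the argument in \citep[Lemma~3.5]{WLX}.

\begin{lemma}\label{lem:split}
Assume \textnormal{(M)}, \textnormal{(PS)}, and \textnormal{(ND)}. Let $w\in\partial f(x_1+z)$ and $r\coloneqq\|z\|+\|w\|$. If $r$ is sufficiently small, then $x_1+z=\chi(z_T)\in\M$. Moreover, as $r\to0$,
\begin{equation}\label{eq:split}
 z_N=o(r),\qquad w_T=Hz_T+o(r).
\end{equation}
\end{lemma}

\begin{proof}
If the first claim fails, there are $(z^k,w^k)\to(0,0)$ with $w^k\in\partial f(x_1+z^k)$ and
\[
 n^k\coloneqq x_1+z^k-\chi(z^k_T)=z^k_N-\psi(z^k_T)\in N\setminus\{0\}.
\]
Along a subsequence, $n^k/\|n^k\|$ converges to a unit vector $e\in N$. By (ii) and (ND), $\delta e\in\partial f(x_1)$ for some $\delta>0$. By (iii), there are $s^k\in\partial f(\chi(z^k_T))$ with $s^k\to\delta e$. Monotonicity now gives the contradiction
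\[
 0\le\Bigl\langle w^k-s^k,\frac{n^k}{\|n^k\|}\Bigr\rangle\longrightarrow-\delta .
\]

For small $r$ we therefore have $w\in\partial f(\chi(z_T))$. By the subgradient inequality, the function $a\mapsto g(a)-\ip{w}{\chi(a)}$ is minimized at $a=z_T$, so its gradient vanishes there. Together with the first claim, this gives
\begin{equation}\label{eq:exact}
 z_N=\psi(z_T),\qquad w_T=\nabla g(z_T)-D\psi(z_T)^\top w_N .
\end{equation}
As $a\to0$, we have $\psi(a)=o(\|a\|)$, $D\psi(a)\to0$, and $\nabla g(a)=Ha+o(\|a\|)$. This proves \eqref{eq:split}.
\end{proof}

\subsection{Jacobian of the flow and manifold stability}

\begin{theorem}[{Fukumizu et al.\ \citep[Theorem~3.2]{FHBXC}}]\label{thm:main}
Let $(x_1,x_0)$ be an OT pair satisfying \textnormal{(M)}, \textnormal{(PS)}, and \textnormal{(ND)}. For all $\tau\ge\tau_0>0$, the map $\Phi_{\tau,\tau_0}$ is Fr\'echet differentiable at $x(\tau_0)$, with
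\begin{equation}\label{eq:jacobian}
 D_x\Phi_{\tau,\tau_0}(x(\tau_0))\,v=B_{t(\tau)}B_{t_0}^{-1}v_T+e^{-(\tau-\tau_0)}v_N
 \qquad(v\in\R^d).
\end{equation}
In particular, $\lambda_{\tau_0}(v)=-1$ if $v\in N\setminus\{0\}$, and $\lambda_{\tau_0}(v)=0$ if $v_T\ne0$.
\end{theorem}

\begin{proof}
Given a perturbation $h\in\R^d$, use \eqref{eq:minty} to write
\[
 x(\tau_0)+h=(1-t_0)(x_0+w)+t_0(x_1+z),\qquad w\in\partial f(x_1+z).
\]
Then $h=(1-t_0)w+t_0z$, so \eqref{eq:mono} gives $\|z\|+\|w\|=O(\|h\|)$. By Lemmas~\ref{lem:flow} and \ref{lem:split}, as $h\to0$,
\begin{equation}\label{eq:difference}
 \Phi_{\tau,\tau_0}(x(\tau_0)+h)-x(\tau)=tz+(1-t)w=B_tz_T+(1-t)w_N+o(\|h\|).
\end{equation}
At $\tau=\tau_0$ the left-hand side equals $h$. Taking tangent and normal components there yields
\[
 z_T=B_{t_0}^{-1}h_T+o(\|h\|),\qquad w_N=\frac{h_N}{1-t_0}+o(\|h\|).
\]
Substituting these into \eqref{eq:difference} proves differentiability and \eqref{eq:jacobian}, because $(1-t)/(1-t_0)=e^{-(\tau-\tau_0)}$.

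If $v_T=0$ and $v\neq0$, the vector in \eqref{eq:jacobian} has norm $e^{-(\tau-\tau_0)}\|v\|$, so the exponent is $-1$. If $v_T\ne0$, it converges to $B_{t_0}^{-1}v_T\ne0$ as $\tau\to\infty$, so the exponent is $0$.
\end{proof}

The proof also describes finite perturbations. Since $z$ and $w$ do not depend on $\tau$, the remainder in \eqref{eq:difference} is uniform over $\tau\in[\tau_0,\infty)$. For small $h$, the perturbed trajectory converges to the point
\[
 x_1+z=x_1+B_{t_0}^{-1}h_T+o(\|h\|),
\]
which lies exactly on $\M$. By \eqref{eq:flow}, its distance to this point shrinks by exactly the factor $e^{-(\tau-\tau_0)}$. Appendix~\ref{app:complements} contains an example and two complements, none of which is used above.

\section{Related work}
\label{sec:related}

{\bf Flow matching and the manifold hypothesis.}
The proximal form of the vector field, the assumptions, and the statement of Theorem~\ref{thm:main} are due to \citep{FHBXC}. Their proof adapts the sensitivity analysis of proximal points by Daniilidis, Hare, and Malick \citep{DHM}. Khoo, Liu, and Beaumont \citep{Khoo} take the resulting normal contraction as a hypothesis in their method for local manifold estimation.

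{\bf Straight trajectories and monotone operators.}
Equations \eqref{eq:minty} and \eqref{eq:mono} are Minty's parametrization of a monotone graph \citep{Minty}. The segments in Lemma~\ref{lem:flow} are those of McCann's displacement interpolation \citep{McCann}, and straight trajectories generated by a convex potential are the basis of Optimal Flow Matching \citep{Kornilov}. For a smooth potential, it is standard to compute the Jacobian directly from these segments. The idea of passing between tangents to a monotone graph and derivatives of its resolvent by a linear change of variables appears in Rockafellar \citep{Rockafellar85}. Equation \eqref{eq:difference} applies this idea at the two times $t_0$ and $t$.

{\bf Partial smoothness and identification.}
Partly smooth functions were introduced by Lewis \citep{Lewis}, and the second identity in \eqref{eq:exact} is a coordinate form of the relation between subgradients and the gradient along $\M$ found there. Lemma~\ref{lem:split} is known in substance. Its first claim is the convex case of the identification theorem of \citep{HareLewis}, and the local structure of the graph of $\partial f$ is developed in greater generality in \citep{DrusvyatskiyLewis,LewisZhang,HangSarabi}. The short identification proof of \citep{WLX} could be inserted into the argument of \citep{FHBXC} in place of the Hare--Lewis theorem. This gives the simplest proof of Theorem~\ref{thm:main} that we can assemble from earlier work. It contains the whole derivation of \eqref{eq:exact}, and then still needs the implicit function theorem, regularity in the time parameter, and the variational equation. Here the bound \eqref{eq:mono} replaces the first of these, and Lemma~\ref{lem:flow} replaces the other two.

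\section{Conclusions}

We gave an elementary proof of the Jacobian formula and the terminal Lyapunov exponents of population OT-CFM. To first order, a perturbation consists of a tangential displacement $z_T$ of the target point and a normal displacement $w_N$ of the source point. Both are constant along the trajectory, and they enter the state at time $t$ with the factors $B_t$ and $1-t$. These two factors account for the exponents $0$ and $-1$.

\appendix

\section{Complements to the Lyapunov analysis in Section~\ref{sec:lyap}}
\label{app:complements}

\subsection{An example on the circle}

Let $P_0=N(0,I_2)$ and let $P_1$ be uniform on the unit circle. We may take $\phi=0$ on the closed unit disk and $\phi=+\infty$ outside it. Then $\partial\phi(y)=\{\rho y:\rho\ge0\}$ for $\|y\|=1$, and the assumptions hold at $x_0=\rho x_1$ for every $\rho>0$. Here $g(a)=-\rho\sqrt{1-a^2}$, so $H=\rho$ and
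\[
 B_t=t+(1-t)\rho=\|x(\tau)\|.
\]
Theorem~\ref{thm:main} thus multiplies a tangential perturbation by $\|x(\tau)\|/\|x(\tau_0)\|$, as expected for motion along rays through the origin.

\subsection{Local smoothness of the proximal operator}

The intermediate result \citep[Proposition~3.1]{FHBXC} states that $\prox_{\lambda f}$ is $C^1$ and $\M$-valued near $x_1$, and gives its derivative. Our proof does not need it, but it can be recovered from \eqref{eq:exact}.

Fix $\lambda>0$ and write $\prox_{\lambda f}(x_1+h)=x_1+z$. Then $h=z+\lambda w$ with $w\in\partial f(x_1+z)$, and monotonicity gives $\|z\|^2+\lambda^2\|w\|^2\le\|h\|^2$. For small $h$, Eq.~\eqref{eq:exact} shows that $h=E(z_T,w_N)$, where
\[
 E(a,n)\coloneqq a+\psi(a)+\lambda\bigl(\nabla g(a)-D\psi(a)^\top n+n\bigr),
 \qquad(a,n)\in T\times N .
\]
The map $E$ is $C^1$ near the origin. Its derivative there is $(a,n)\mapsto(I_T+\lambda H)a+\lambda n$, which is invertible. Since $(z_T,w_N)\to0$ as $h\to0$, the inverse function theorem gives $(z_T,w_N)=E^{-1}(h)$ for small $h$. Hence $\prox_{\lambda f}(x_1+h)=\chi(z_T)$ is an $\M$-valued $C^1$ function of $h$, and its derivative at $h=0$ is $v\mapsto(I_T+\lambda H)^{-1}v_T$.

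\subsection{General schedules}

Let $\alpha_t$ and $\beta_t$ be positive $C^1$ functions on $(0,1)$. As in \eqref{eq:minty}, each $x$ has a unique representation $x=\alpha_tp+\beta_ty$ with $p\in\partial\phi(y)$, and the vector field for this schedule is $\dot\alpha_tp+\dot\beta_ty$. Inequality \eqref{eq:mono} holds with $(\alpha_t,\beta_t)$ in place of $(1-t,t)$. The field is therefore Lipschitz in $x$, locally uniformly in $t$, and its trajectories are the curves $t\mapsto\alpha_tp+\beta_ty$. Lemma~\ref{lem:split} does not involve the schedule, so the proof of Theorem~\ref{thm:main} gives
\[
 D_x\Phi_{\tau,\tau_0}(x(\tau_0))\,v
 =(\beta_tI_T+\alpha_tH)(\beta_{t_0}I_T+\alpha_{t_0}H)^{-1}v_T+\frac{\alpha_t}{\alpha_{t_0}}\,v_N .
\]
If $\alpha_t=(1-t)^\gamma$ with $\gamma>0$ and $\beta_t\to1$ as $t\uparrow1$, the exponents are $0$ and $-\gamma$, as remarked in \citep{FHBXC}.

\end{document}
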